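# Exact Orders of Runge-Kutta Methods in Convex Hamilton-Jacobi Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Value functions generated by a convex initial cost and a jointly convex Lagrangian, both possibly nonsmooth and extended-real-valued, are approximated by Runge-Kutta discretization with a free velocity at each stage. The method has positive weights and order $p$ on linear equations. Under the growth conditions of Rockafellar and Wolenski, the error on any sufficiently fine mesh with steps $h_k$ is at most a constant times $(\sum_k h_k^{p+1})^{2/(p+1)}$, locally uniformly in the interior of the domain of the value function. The subgradient graphs converge locally at the square root of this rate. A single example in $\mathbb R^3$ attains both rates, in the supremum norm, for every such method and every fine mesh. The worst-case order on uniform meshes is therefore exactly $2p/(p+1)$, which is $4/3$ for the implicit midpoint rule and $8/5$ for the classical fourth-order method. For globally Lipschitz Hamiltonians, convex in the costate, the value estimate is global and dimension-free, and needs only semiconcavity in the state.

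**Keywords.** Convex value functions, concave-convex Hamiltonians, method of characteristics, Runge-Kutta methods, sharp error bounds.

**AMS subject classification.** Primary: 49M25. Secondary: 49L25, 49N15, 65L06.

## 1. Introduction

An initial cost $g$ and a Lagrangian $L$ determine the value function
$$V(\tau,\xi)=\inf\Big\{g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\},\qquad V(0,\cdot)=g,\tag{1.1}$$
the infimum being over absolutely continuous arcs in $\mathbb R^n$. The associated Hamiltonian is
$$H(x,y)=\sup_v\{\langle v,y\rangle-L(x,v)\}.\tag{1.2}$$
Rockafellar and Wolenski [1] showed that when $g$ and $L$ are convex and satisfy mild growth conditions, $V$ is governed by a global method of characteristics. The graph of $\partial V(\tau,\cdot)$ is the image of the graph of $\partial g$ under the Hamiltonian flow. The flow is set-valued, its velocity field is discontinuous, and its trajectories are only known to be Lipschitz continuous.

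We ask how accurately a Runge-Kutta method can follow such a flow. A method with positive weights turns (1.1) into a finite-dimensional convex program, whose optimality conditions discretize the Hamiltonian system. Taylor expansion along a Lipschitz trajectory gives no reason to expect more than first order, whatever the method. In fact every increase in the linear order $p$ improves the rate, and the worst-case order is exactly $2p/(p+1)$. Neither the nonlinear order conditions nor A-stability play any part.

Earlier estimates are of two main kinds. With little regularity, first order is known for Euler schemes. See Dontchev and Farkhi [5] for Lipschitz differential inclusions, and Sandberg and Szepessy [6] and Sandberg [7] for value functions. Higher orders have been obtained from additional structure. Hager [8] and Dontchev, Hager and Veliov [9] assume smooth data, a coercivity condition, and regularity of the optimal control. The collocation analysis in [10] has hypotheses of the same type. Veliov reached second order for strongly convex inclusions [11], linear inclusions [12], and classes of smooth control-affine systems [13], without assuming regularity of optimal controls. These results do not cover a general nonsmooth convex function of $(x,v)$, and we have found no earlier estimate of order greater than one under the hypotheses of [1]. A discrete-time method of characteristics for convex problems is given by Deride, Hermosilla and Solla [14].

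Our proof makes no attempt to compare a discrete trajectory with a particular exact one. Instead we construct an averaging operator between continuous time and the Runge-Kutta stages. It is doubly stochastic, so by Jensen's inequality it cannot increase a convex cost. It also commutes with integration, up to an error that depends only on the method and the mesh. Duality then supplies the opposite inequality and the bounds needed to localize.

Comparison through an averaging kernel goes back to Kuznetsov [15], and Jensen's inequality is combined with discrete duality in finite element theory, for instance in [16]. Exponents with the factor $p/(p+1)$ are familiar from rational approximation of linear semigroups on nonsmooth data; see Brenner and Thomée [17]. Our lower bound uses the usual mechanism of the linear theory, the phase error in a fast rotation. It places infinitely many such rotations inside one convex Lagrangian.

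## 2. Hypotheses and Main Results

We write "lsc" for lower semicontinuous, $B_r$ for the closed Euclidean ball of radius $r$ about $0$, and $[s]_+=\max\{s,0\}$. The hypotheses on the data are those of [1].

**Basic Assumptions.**

(A0) *$g:\mathbb R^n\to(-\infty,\infty]$ is proper, lsc and convex.*

(A1) *$L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ is proper, lsc and convex.*

(A2) *For some $c_0$, one has $\operatorname{dist}(0,\operatorname{dom}L(x,\cdot))\le c_0(1+|x|)$ for all $x$.*

(A3) *$L(x,v)\ge\theta([\,|v|-c_1|x|\,]_+)-c_2|x|$ for all $x,v$, where $c_1,c_2\ge0$ and $\theta$ is proper and nondecreasing on $[0,\infty)$ with $\theta(s)/s\to\infty$.*

Put $V_\tau=V(\tau,\cdot)$ and $\tilde L(y,w)=L^*(w,y)$. A *Hamiltonian trajectory* is a solution of
$$(\dot x,\dot y)\in G(x,y):=\partial_yH(x,y)\times\partial_x[-H](x,y).$$
By [2; 37.5],
$$(v,w)\in G(x,y)\iff(w,y)\in\partial L(x,v),\tag{2.1}$$
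and then $L(x,v)=\langle v,y\rangle-H(x,y)$. We use the following consequences of (A0)–(A3), numbered as in the report version of [1].

- (F1) $H$ is finite, concave in $x$ and convex in $y$. Conversely, every globally Lipschitz concave-convex function is the Hamiltonian of a Lagrangian satisfying (A1)–(A3). The mapping $G$ is locally bounded, with closed graph and nonempty convex values. [1; Theorem 2.3 and §6]
- (F2) $g^*$ and $\tilde L$ also satisfy (A0)–(A3). [1; Proposition 3.5]
- (F3) Each $V_\tau$ is proper, lsc and convex, and $V$ is continuous on $\operatorname{int}\operatorname{dom}V$. [1; Theorems 2.1, 7.3]
- (F4) One has $\eta\in\partial V_\tau(\xi)$ if and only if a Hamiltonian trajectory over $[0,\tau]$ leads from $\operatorname{gph}\partial g$ to $(\xi,\eta)$. Its $x$ component is then optimal in (1.1). [1; Theorems 2.4, 6.3]

Throughout the paper, a *method* is a real Runge-Kutta tableau $A=(a_{ij})$, $b=(b_i)$, explicit or implicit, with $b_i>0$ and $\sum_ib_i=1$. Its stability function is $R(z)=1+zb^T(I-zA)^{-1}\mathbf 1$. Its *linear order* is the integer $p\ge1$ for which
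$$R(z)=e^z+c_*z^{p+1}+O(z^{p+2}),\qquad c_*\ne0.\tag{2.2}$$
In particular,
$$b^TA^q\mathbf 1=1/(q+1)!\quad\text{for }0\le q<p.\tag{2.3}$$

A *mesh* is a list $h=(h_0,\dots,h_{N-1})$ of positive steps. Its nodes are $t_k=\sum_{l<k}h_l$, and its length is $\tau=t_N$. The relevant measure of its size will be
$$\|h\|=\Big(\sum_kh_k^{p+1}\Big)^{1/(p+1)}\ \ge\ \max_kh_k.$$
A *discrete arc* is specified by a point $x_0$ and stage velocities $v_{ki}$, through
$$X_{ki}=x_k+h_k\sum_ja_{ij}v_{kj},\qquad x_{k+1}=x_k+h_k\sum_ib_iv_{ki}.$$
The discrete value function is
$$V^h(\xi)=\inf\Big\{g(x_0)+\sum_{k,i}h_kb_iL(X_{ki},v_{ki})\ \Big|\ x_N=\xi\Big\}.\tag{2.4}$$
For a control problem with running cost and dynamics encoded in $L$, this is the direct transcription with one control per stage.

Since $\operatorname{dom}V_\tau$ may have empty interior, we also measure the error through the Moreau envelopes
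$$W_\tau(u)=\inf_\xi\{V_\tau(\xi)+\tfrac12|\xi-u|^2\},\qquad W^h(u)=\inf_\xi\{V^h(\xi)+\tfrac12|\xi-u|^2\}.$$
The minimizers are denoted by $P_\tau(u)$ and $P^h(u)$. The mapping $u\mapsto(P_\tau(u),u-P_\tau(u))$ parameterizes $\operatorname{gph}\partial V_\tau$, so an estimate for $P^h-P_\tau$ compares the subgradient graphs.

**Theorem 2.1** (convergence under the basic assumptions). *Assume (A0)–(A3), and fix a method of linear order $p$.*

(a) *For every $r>0$ there are $C,\delta>0$ with the following property. If $h$ has length $\tau\le r$, $\|h\|\le\delta$ and $|u|\le r$, then $P^h(u)$ exists and is unique, and*
$$|W^h(u)-W_\tau(u)|\le C\|h\|^2,\qquad|P^h(u)-P_\tau(u)|\le C\|h\|.$$

(b) *For every compact set $D\subset\operatorname{int}\operatorname{dom}V$ there are $C,\delta>0$ such that*
$$|V^h(\xi)-V(\tau,\xi)|\le C\|h\|^2$$
*whenever $(\tau,\xi)\in D$ and $h$ is a mesh of length $\tau$ with $\|h\|\le\delta$.*

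The proof, in §6, is by reduction to the next theorem, which is proved in §5. There the estimate is global, and some nonconvexity is allowed.

**Theorem 2.2** (Lipschitz Hamiltonians). *Let $H$ be finite and convex in $y$, with*
$$|H(x,y)-H(x',y')|\le K_1|x-x'|+K_2|y-y'|,$$
*and suppose that $H(x,y)-\frac12K_3|x|^2$ is concave in $x$ for some $K_3\ge0$. Let $L(x,\cdot)=H(x,\cdot)^*$, and let $g:\mathbb R^n\to(-\infty,\infty]$ be arbitrary. Then for every method and every mesh of length $\tau$,*
$$V_\tau-\Delta\le V^h\le V_\tau+\Delta\quad\text{on }\mathbb R^n,\qquad\Delta=C\,(K_1K_2+\tau K_2^2K_3)\,\|h\|^2,$$
*where $C$ depends only on the method.*

The dependence on the mesh in these bounds cannot be improved, as will be shown in §7.

**Theorem 2.3** (attainment). *For $n=3$ there is a pair $(g,L)$ satisfying (A0)–(A3), with $g$ and $H$ globally Lipschitz, that has the following property. For every method there are $c,\delta>0$ such that each mesh of length $1$ with $\|h\|\le\delta$ admits points $\xi\in B_1$ and $u\in B_7$ with*
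$$V^h(\xi)-V(1,\xi)\ge c\|h\|^2,\qquad W^h(u)-W_1(u)\ge c\|h\|^2,\qquad|P^h(u)-P_1(u)|\ge c\|h\|.$$

By Hölder's inequality, a mesh of length $\tau$ with $N$ steps has $\|h\|\ge\tau N^{-p/(p+1)}$, with equality for uniform steps. This gives the orders announced above.

**Corollary 2.4** (exact orders). *In the class (A0)–(A3), with errors measured as in Theorem 2.1, a method of linear order $p$ has worst-case order exactly $2p/(p+1)$ on uniform meshes for values, and exactly $p/(p+1)$ for subgradient graphs. Nonuniform meshes with $\|h\|\to0$ do not improve these exponents in terms of the number of steps.*

| Method | $p$ | Values | Subgradient graphs |
|---|---|---|---|
| Explicit or implicit Euler | $1$ | $1$ | $1/2$ |
| Implicit midpoint, trapezoidal | $2$ | $4/3$ | $2/3$ |
| Kutta's third-order method | $3$ | $3/2$ | $3/4$ |
| Classical fourth-order method | $4$ | $8/5$ | $4/5$ |
| Gauss, with a fixed number $s$ of stages | $2s$ | $4s/(2s+1)$ | $2s/(2s+1)$ |

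The lower bounds concern the supremum over endpoints for a given mesh. An individual problem with a fixed endpoint may converge faster.

Some concavity in $x$ is needed to exceed first order. Given an $s$-stage method and a mesh of length $1$, take $n=1$, $g=0$ and $H(x,y)=y-f(x)$, where $f$ is the distance to the set of stage times $t_k+h_k\sum_ja_{ij}$. Then $K_1=K_2=1$ and $V^h(1)=0$, whereas $V(1,1)=\int_0^1f\ge1/(4sN+4)$.

## 3. Discrete Duality and Characteristics

We abbreviate stage indices by $\alpha=(k,i)$ and $\beta=(l,j)$. Set
$$m_\alpha=h_kb_i,\qquad M_{\alpha\beta}=\begin{cases}m_\beta&\text{if }l<k,\\h_ka_{ij}&\text{if }l=k,\\0&\text{if }l>k.\end{cases}$$
A discrete arc then satisfies $X_\alpha=x_0+\sum_\beta M_{\alpha\beta}v_\beta$ and $x_N=x_0+\sum_\beta m_\beta v_\beta$.

The *dual method* has the same weights and the coefficients $\tilde a_{ij}=b_j-b_ja_{ji}/b_i$. This is the transformed adjoint of Hager [8], whose symplectic interpretation is given in [18]. Its matrix $\tilde M$ satisfies
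$$m_\alpha M_{\alpha\beta}+m_\beta\tilde M_{\beta\alpha}=m_\alpha m_\beta.\tag{3.1}$$
We denote discrete arcs of the dual method by $(y_k,Y_\alpha,w_\alpha)$. Expansion using (3.1) gives
$$\langle x_N,y_N\rangle-\langle x_0,y_0\rangle=\sum_\alpha m_\alpha\big(\langle X_\alpha,w_\alpha\rangle+\langle v_\alpha,Y_\alpha\rangle\big).\tag{3.2}$$

**Lemma 3.1** (order of the dual method). *A method and its dual have the same linear order.*

**Proof.** Let $B=\operatorname{diag}(b_i)$. The operation $Q\mapsto Q^\dagger=B^{-1}Q^TB$ preserves determinants and fixes $I$ and $\mathbf 1b^T$. Moreover $\tilde A=\mathbf 1b^T-A^\dagger$. From $R(z)=\det(I-zA+z\mathbf 1b^T)/\det(I-zA)$ we obtain
$$\tilde R(z)=\frac{\det(I+zA)}{\det(I+zA-z\mathbf 1b^T)}=\frac1{R(-z)}.$$
The claim follows from (2.2). $\square$

A *discrete characteristic* is a pair of discrete arcs, one for the method and one for its dual, such that $y_0\in\partial g(x_0)$ and $(v_\alpha,w_\alpha)\in G(X_\alpha,Y_\alpha)$ for all $\alpha$.

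**Proposition 3.2** (discrete characteristics). *Assume (A0)–(A3).*

(a) *Every discrete characteristic has $y_N\in\partial V^h(x_N)$. For $u=x_N+y_N$, the point $x_N$ is the unique minimizer $P^h(u)$, and*
$$W^h(u)=g(x_0)+\sum_\alpha m_\alpha\big[\langle v_\alpha,Y_\alpha\rangle-H(X_\alpha,Y_\alpha)\big]+\tfrac12|y_N|^2.\tag{3.3}$$

(b) *If $H$ is globally Lipschitz, then for every $u$ there is a discrete characteristic with $x_N+y_N=u$.*

**Proof.** (a) Take any other discrete arc $x'$. Add the subgradient inequalities for $g$ and $L$, using (2.1), and apply (3.2) to $x'-x$. This shows that the cost of $x'$ is at least the cost of $x$ plus $\langle y_N,x'_N-x_N\rangle$. Hence $x$ is optimal for $V^h(x_N)$ and $y_N\in\partial V^h(x_N)$. The remaining assertions follow, because $u-x_N=y_N$.

(b) Here $\operatorname{dom}L=\mathbb R^n\times U$ for a nonempty bounded convex set $U$. The function
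$$g(x_0)+\sum_\alpha m_\alpha L(X_\alpha,v_\alpha)+\tfrac12|x_N-u|^2$$
of $(x_0,(v_\alpha))$ is proper, lsc and convex. Its level sets are bounded, since the velocities are bounded and $g$ and $L$ have affine minorants. It therefore has a minimizer.

Choosing $x_0\in\operatorname{ri}\operatorname{dom}g$ and all $v_\alpha\in\operatorname{ri}U$ verifies the qualification for the sum and chain rules [2; 23.8, 23.9]. At the minimizer, put $y_N=u-x_N$. The rules provide $y_0\in\partial g(x_0)$ and $(w_\alpha,Y_\alpha)\in\partial L(X_\alpha,v_\alpha)$ with
$$y_N=y_0+\sum_\alpha m_\alpha w_\alpha,\qquad m_\beta Y_\beta+\sum_\alpha m_\alpha M_{\alpha\beta}w_\alpha=m_\beta y_N.$$
By (3.1), the second relation becomes $Y_\beta=y_0+\sum_\alpha\tilde M_{\beta\alpha}w_\alpha$. So these vectors form a discrete arc of the dual method. $\square$

## 4. Coupling of Continuous and Discrete Time

Neither $g$ nor $L$ appears in this section. A *coupling* is a family of measurable functions $\rho_\alpha\ge0$ on $[0,\tau]$ such that
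$$\int_0^\tau\rho_\alpha(t)\,dt=1\ \text{ for all }\alpha,\qquad\sum_\alpha m_\alpha\rho_\alpha(t)=1\ \text{ for all }t.\tag{4.1}$$
Its *defect* is
$$\mathcal E_\alpha(t)=\sum_\beta M_{\alpha\beta}\rho_\beta(t)-\int_t^\tau\rho_\alpha.\tag{4.2}$$
This is the kernel of the difference between two operations on velocities: averaging followed by discrete integration, and exact integration followed by averaging.

**Theorem 4.1** (couplings with small defect). *For every method and mesh there is a coupling with*
$$\sum_\alpha m_\alpha\int_0^\tau|\mathcal E_\alpha(t)|\,dt\le C\|h\|^2,\tag{4.3}$$
$$\sum_\alpha m_\alpha\int_0^\tau\rho_\alpha(t)(t-t_k)^2dt\le C\tau\|h\|^2,\tag{4.4}$$
*where $C$ depends only on the method.*

**Proof.** The idea is to apply the method to a travelling front of width $\varepsilon$. The ends of the interval will cost $O(\varepsilon^2)$ and the steps will cost $O(\varepsilon^{1-p}\|h\|^{p+1})$. We therefore take $\varepsilon=\kappa\|h\|$, with $\kappa\ge1$ to be fixed shortly.

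*Step 1: the front and its stage values.* Let $\Lambda(\sigma)=(1+e^{-\sigma/\varepsilon})^{-1}$ and $\lambda=\Lambda'=\Lambda(1-\Lambda)/\varepsilon$. Then $\Lambda(\sigma)+\Lambda(-\sigma)=1$ and $\lambda(\sigma)\le\varepsilon^{-1}e^{-|\sigma|/\varepsilon}$. Repeated differentiation gives
$$|\lambda^{(q)}|\le C_q\varepsilon^{-q}\lambda,\qquad\lambda(\sigma+\sigma')\le3\lambda(\sigma)\ \text{ when }|\sigma'|\le\varepsilon,\tag{4.5}$$
with $C_q$ depending only on $q$. Define
$$S_k(\sigma)=\frac{h_k^p}{p!}\int_0^1(1-s)^p\Lambda^{(p)}(\sigma+sh_k)\,ds,\qquad F_{ki}=\sum_{q=0}^{p-1}h_k^q(A^q\mathbf 1)_i\Lambda^{(q)}+S_k.$$
By (2.3) and Taylor's formula with integral remainder,
$$\sum_im_{ki}F_{ki}(\sigma)=\int_\sigma^{\sigma+h_k}\Lambda,\qquad\text{so}\qquad\sum_im_{ki}F'_{ki}(\sigma)=\Lambda(\sigma+h_k)-\Lambda(\sigma).\tag{4.6}$$

Since $h_k/\varepsilon\le1/\kappa$, (4.5) gives $|F'_\alpha-\lambda|\le C\kappa^{-1}\lambda$, with $C$ independent of $\kappa$. Fix $\kappa$, depending only on the method, so that
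$$0\le F'_\alpha\le2\lambda.\tag{4.7}$$
Each $F_\alpha$ then increases from $0$ at $-\infty$ to $1$ at $+\infty$. The residual in the stage equations is
$$Z_{ki}:=\Lambda+h_k\sum_ja_{ij}F'_{kj}-F_{ki}=h_k^p(A^p\mathbf 1)_i\Lambda^{(p)}+h_k(A\mathbf 1)_iS_k'-S_k.$$
By (4.5) it satisfies
$$\int_{\mathbb R}|Z_{ki}|\le Ch_k^p\varepsilon^{1-p}.\tag{4.8}$$

*Step 2: the coupling.* Put $\rho^0_\alpha(t)=F'_\alpha(t_k-t)$. The second identity in (4.6) telescopes:
$$\sum_{l<k}\sum_jm_{lj}\rho^0_{lj}(t)=\Lambda(t_k-t)-\Lambda(-t)\qquad(0\le k\le N).\tag{4.9}$$
Introduce the nonnegative quantities
$$\gamma^-(t)=\Lambda(-t),\quad\gamma^+(t)=\Lambda(t-\tau),\quad d^-_\alpha=1-F_\alpha(t_k),\quad d^+_\alpha=F_\alpha(t_k-\tau).$$
They are the masses lost at the two ends of the interval:
$$\sum_\alpha m_\alpha\rho^0_\alpha=1-\gamma^--\gamma^+,\qquad\int_0^\tau\rho^0_\alpha=1-d^-_\alpha-d^+_\alpha.$$
The first identity in (4.6) and the symmetry of $\Lambda$ show that the four totals agree:
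$$\sum_\alpha m_\alpha d^-_\alpha=\int_0^\tau\gamma^-=\int_0^\tau\gamma^+=\sum_\alpha m_\alpha d^+_\alpha=:\mu>0.\tag{4.10}$$
Consequently
$$\rho_\alpha=\rho^0_\alpha+\mu^{-1}(d^-_\alpha\gamma^-+d^+_\alpha\gamma^+)$$
satisfies (4.1). From (4.7) we also have the tail bounds
$$\gamma^-(t)\le e^{-t/\varepsilon},\quad\gamma^+(t)\le e^{-(\tau-t)/\varepsilon},\quad d^-_\alpha\le2e^{-t_k/\varepsilon},\quad d^+_\alpha\le2e^{-(\tau-t_k)/\varepsilon}.\tag{4.11}$$

*Step 3: the defect.* By (4.9) and the definition of $Z_\alpha$,
$$\sum_\beta M_{\alpha\beta}\rho^0_\beta(t)-\int_t^\tau\rho^0_\alpha=Z_\alpha(t_k-t)-\gamma^-(t)+d^+_\alpha.$$
Adding the contribution of $\rho-\rho^0$ and using (4.10), we find
$$\begin{aligned}\mathcal E_\alpha(t)=Z_\alpha(t_k-t)&+\frac{\gamma^-(t)}\mu\sum_\beta(M_{\alpha\beta}-m_\beta)d^-_\beta-\frac{d^-_\alpha}\mu\int_t^\tau\gamma^-\\&+\frac{\gamma^+(t)}\mu\sum_\beta M_{\alpha\beta}d^+_\beta+\frac{d^+_\alpha}\mu\int_0^t\gamma^+.\end{aligned}$$
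The block triangular form of $M$ and the positivity of the weights give
$$\sum_\alpha m_\alpha|M_{\alpha\beta}-m_\beta|\le Cm_\beta t_{l+1},\qquad\sum_\alpha m_\alpha|M_{\alpha\beta}|\le Cm_\beta(\tau-t_l).$$
Estimate the five terms of $\mathcal E_\alpha$ in order, using (4.8) and (4.10). The left side of (4.3) is at most
$$C\varepsilon^{1-p}\sum_kh_k^{p+1}+C\sum_\beta m_\beta t_{l+1}d^-_\beta+\int_0^\tau t\gamma^-(t)\,dt+C\sum_\beta m_\beta(\tau-t_l)d^+_\beta+\int_0^\tau(\tau-t)\gamma^+(t)\,dt.$$
The first term is at most $C\|h\|^2$. By (4.11), and because no step exceeds $\varepsilon$, each of the others is at most
$$C\int_0^\infty(t+\varepsilon)e^{-t/\varepsilon}dt=2C\varepsilon^2.$$
This proves (4.3).

*Step 4: the second moment.* By (4.7), $\rho^0$ contributes at most $C\tau\varepsilon^2$ to (4.4). Since $(t-t_k)^2\le t^2+t_k^2$, the term $\mu^{-1}d^-_\alpha\gamma^-$ contributes at most
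$$\int_0^\tau t^2\gamma^-(t)\,dt+\sum_\alpha m_\alpha t_k^2d^-_\alpha.$$
This is at most $C\tau\varepsilon^2$ by (4.11). The term $\mu^{-1}d^+_\alpha\gamma^+$ is treated in the same way, with times measured from $\tau$. $\square$

## 5. Error Bound for Lipschitz Hamiltonians

A coupling converts arcs into discrete arcs, and a coupling for the dual method converts them back. Both conversions preserve the endpoints exactly, which is why no condition on $g$ is needed.

**Proof of Theorem 2.2.** The formula $L(x,v)=\sup_y\{\langle v,y\rangle-H(x,y)\}$ shows that
$$L(x,v)\le L(x',v)+K_1|x-x'|,\qquad L(x,v)=\infty\ \text{ if }|v|>K_2.\tag{5.1}$$
It also shows that $L(x,v)+\frac12K_3|x|^2$ is lsc and jointly convex. Apply Jensen's inequality to this function. For a bounded random vector $(X,v)$ and any point $x'$, we get
$$L(\mathbb EX,\mathbb Ev)\le\mathbb E\,L(X,v)+\tfrac12K_3\,\mathbb E|X-x'|^2,\tag{5.2}$$
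since the last expectation is at least the variance of $X$.

*From continuous to discrete.* Let $x(\cdot)$ have finite running cost, so that $|\dot x|\le K_2$ almost everywhere. Take the coupling of Theorem 4.1, and define a discrete arc by
$$x_0=x(0),\qquad v_\alpha=\int_0^\tau\rho_\alpha(t)\dot x(t)\,dt.$$
Then $x_N=x(\tau)$ by (4.1). For $\bar X_\alpha=\int_0^\tau\rho_\alpha(t)x(t)\,dt$, Fubini's theorem gives
$$X_\alpha-\bar X_\alpha=\int_0^\tau\mathcal E_\alpha(t)\dot x(t)\,dt.$$
Apply (5.1), and then (5.2) with the density $\rho_\alpha$ and $x'=x(t_k)$:
$$L(X_\alpha,v_\alpha)\le\int_0^\tau\rho_\alpha L(x,\dot x)\,dt+K_1K_2\int_0^\tau|\mathcal E_\alpha|\,dt+\tfrac12K_3K_2^2\int_0^\tau\rho_\alpha(t)(t-t_k)^2dt.$$
Multiply by $m_\alpha$ and sum. By (4.1), (4.3) and (4.4), the discrete running cost exceeds the continuous one by at most $\Delta$. Hence $V^h\le V_\tau+\Delta$.

*From discrete to continuous.* Let a discrete arc have finite running cost, so that $|v_\alpha|\le K_2$. By Lemma 3.1, Theorem 4.1 applies to the dual method with the same $\|h\|$. Let $\rho$ now be the resulting coupling, with defect $\tilde{\mathcal E}$. Define
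$$x(0)=x_0,\qquad\dot x(t)=\sum_\alpha m_\alpha\rho_\alpha(t)v_\alpha,\qquad\bar X(t)=\sum_\alpha m_\alpha\rho_\alpha(t)X_\alpha.$$
Again $x(\tau)=x_N$. By (3.1) and (4.1),
$$\bar X(t)-x(t)=\sum_\beta m_\beta\Big[1-\sum_\alpha\tilde M_{\beta\alpha}\rho_\alpha(t)-\int_0^t\rho_\beta\Big]v_\beta=-\sum_\beta m_\beta\tilde{\mathcal E}_\beta(t)v_\beta.$$
Let $\hat x$ be the piecewise linear interpolant of the points $x_k$. It satisfies $|X_\alpha-\hat x(t)|\le K_2(|t-t_k|+Ch_k)$. Apply (5.1), and then (5.2) with the probabilities $m_\alpha\rho_\alpha(t)$ and $x'=\hat x(t)$:
$$L(x(t),\dot x(t))\le\sum_\alpha m_\alpha\Big[\rho_\alpha(t)L(X_\alpha,v_\alpha)+K_1K_2|\tilde{\mathcal E}_\alpha(t)|+CK_3K_2^2\rho_\alpha(t)\big((t-t_k)^2+h_k^2\big)\Big].$$
Integration over $[0,\tau]$ gives $V_\tau\le V^h+\Delta$, after enlarging the constant if necessary. $\square$

## 6. Localization Along Characteristics

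We return to (A0)–(A3). These allow unbounded velocities and a Hamiltonian of arbitrarily fast growth. The task is to show that only a bounded part of $H$ matters, both for the exact problem and for its discretizations.

For $\tau\ge0$, let $\mathcal Z(\tau,u)$ be the set of Hamiltonian trajectories over $[0,\tau]$ with $y(0)\in\partial g(x(0))$ and $x(\tau)+y(\tau)=u$.

**Lemma 6.1** (bounded families of characteristics). *The set $\mathcal Z(\tau,u)$ is nonempty and convex. Each of its elements satisfies*
$$W_\tau(u)=g(x(0))+\int_0^\tau\big[\langle\dot x,y\rangle-H(x,y)\big]dt+\tfrac12|y(\tau)|^2.\tag{6.1}$$
*For each $r>0$, the trajectories in all the sets $\mathcal Z(\tau,u)$ with $\tau\le r$ and $|u|\le r$ are uniformly bounded, and the corresponding values $W_\tau(u)$ are bounded below.*

**Proof.** The relation $u-\xi\in\partial V_\tau(\xi)$ holds exactly for $\xi=P_\tau(u)$. So (F4) and (2.1) give nonemptiness and (6.1). Consider the convex functionals
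$$J(x)=g(x(0))+\int_0^\tau L(x,\dot x)\,dt+\tfrac12|x(\tau)-u|^2,$$
$$\tilde J(y)=g^*(y(0))+\int_0^\tau\tilde L(y,\dot y)\,dt+\tfrac12|y(\tau)-u|^2.$$
Fenchel's inequality for $g$ and for $L$ yields
$$J(x)+\tilde J(y)\ge\langle x(\tau),y(\tau)\rangle+\tfrac12|x(\tau)-u|^2+\tfrac12|y(\tau)-u|^2=\tfrac12|u|^2+\tfrac12|x(\tau)+y(\tau)-u|^2.$$
By (2.1), $J(x)+\tilde J(y)=\frac12|u|^2$ if and only if $(x,y)\in\mathcal Z(\tau,u)$. Thus $\mathcal Z(\tau,u)$ is the set of minimizers of a convex functional, and is convex.

Now let $\tau,|u|\le r$. For any arc put $q(t)=[\,|\dot x(t)|-c_1|x(t)|\,]_+$. Gronwall's inequality, applied backward from $\tau$, gives
$$\|x\|_\infty\le e^{c_1r}\Big(|x(\tau)|+\int_0^\tau q\Big).$$
For any $\Gamma>0$, condition (A3), an affine minorant of $g$, and the quadratic term in $J$ together give
$$J(x)\ge\Gamma\Big(|x(\tau)|+\int_0^\tau q\Big)-C\|x\|_\infty-C_\Gamma,$$
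where $C$ does not depend on $\Gamma$. For large $\Gamma$ we conclude that $J(x)\ge\|x\|_\infty-C'$. This bounds $W_\tau(u)=\inf J$ from below. By (F2), an inequality of the same form holds for $\tilde J$. Since $J+\tilde J\le r^2/2$ on $\mathcal Z(\tau,u)$, the trajectories are uniformly bounded. $\square$

**Proof of Theorem 2.1.** Fix $r$. Choose $\bar r$ so that all trajectories in Lemma 6.1 lie in $B_{\bar r-1}\times B_{\bar r-1}$. Let $K$ be a Lipschitz constant for $H$ on $B_{\bar r}\times B_{\bar r}$, and define
$$H^\circ(x,y)=\max_{|x'|\le\bar r}\ \min_{|y'|\le\bar r}\big\{H(x',y')-K|x-x'|+K|y-y'|\big\}.$$
This function is $K$-Lipschitz in each argument and agrees with $H$ on $B_{\bar r}\times B_{\bar r}$. It is convex in $y$, because the inner minimum is. It is concave in $x$, because the inner minimum is concave in $(x,x')$.

By (F1), all the preceding results apply to $H^\circ$. We mark the corresponding objects with a circle. On the open set $\Omega=\operatorname{int}(B_{\bar r}\times B_{\bar r})$ we have $G^\circ=G$.

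*Step 1: the exact problems agree.* Let $\tau,|u|\le r$. Clearly $\mathcal Z(\tau,u)\subset\mathcal Z^\circ(\tau,u)$. An element of $\mathcal Z^\circ(\tau,u)$ that stays in $\Omega$ belongs to $\mathcal Z(\tau,u)$. Hence the continuous function $\max\{\|x\|_\infty,\|y\|_\infty\}$ takes no value in $(\bar r-1,\bar r)$ on the convex set $\mathcal Z^\circ(\tau,u)$. It does take a value at most $\bar r-1$, so all its values are at most $\bar r-1$. Therefore
$$\mathcal Z^\circ(\tau,u)=\mathcal Z(\tau,u),\qquad W^\circ_\tau(u)=W_\tau(u),\tag{6.2}$$
the second equality following from (6.1).

*Step 2: discrete characteristics stay in $\Omega$.* We claim that for some $\delta>0$ the following holds whenever $\tau,|u|\le r$ and $\|h\|\le\delta$. Every discrete characteristic for $H^\circ$ with $x_N+y_N=u$ has all its stage points $(X_\alpha,Y_\alpha)$ in $\Omega$.

Suppose not, and take a sequence of counterexamples with $\|h^\nu\|\to0$, $\tau^\nu\to\tau$ and $u^\nu\to u$. All stage velocities $v_\alpha,w_\alpha$ are bounded by $K$, so $|x_0+y_0|\le r+2Kr$. Since $y_0\in\partial g(x_0)$, the pair $(x_0,y_0)$ is a Lipschitz function of $x_0+y_0$ [3; 12.15]. It is therefore bounded.

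Let $z^\nu$ interpolate the points $(x_k,y_k)$ linearly, and extend it as a constant to $[\tau^\nu,r]$. These functions are bounded and equi-Lipschitz. After passing to a subsequence, they converge uniformly to some $z$, with derivatives converging weakly in $L^1$. The stage points of step $k$ are within $C\|h^\nu\|$ of $z^\nu(t)$ for all $t$ in that step. Both methods have the same positive weights, so
$$\dot z^\nu(t)\in\operatorname{con}G^\circ\big(z^\nu(t)+B_{C\|h^\nu\|}\big)\quad\text{for almost every }t\in[0,\tau^\nu].$$
The mapping $G^\circ$ is upper semicontinuous with compact convex values. By the convergence theorem for differential inclusions [4; Theorem 1.4.1], $z$ is a Hamiltonian trajectory for $H^\circ$ over $[0,\tau]$. The endpoint conditions pass to the limit, so $z\in\mathcal Z^\circ(\tau,u)$. By (6.2), $z$ stays in $B_{\bar r-1}\times B_{\bar r-1}$. The stage points then lie in $\Omega$ for large $\nu$, a contradiction.

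*Step 3: proof of (a).* Proposition 3.2(b) provides a discrete characteristic for $H^\circ$ with $x_N+y_N=u$. By Step 2 it is also a discrete characteristic for $H$. Proposition 3.2(a) shows that $P^h(u)$ exists and is unique, and (3.3) gives $W^h(u)=W^{h,\circ}(u)$. Theorem 2.2, applied to $H^\circ$ with $K_3=0$, now combines with (6.2) to give
$$|W^h(u)-W_\tau(u)|\le CK^2\|h\|^2.\tag{6.3}$$

The convex function $V^h$ has a subgradient at a point where it is finite, so it is proper. Thus $W^h$ is the Moreau envelope of its closure. Both $W^h$ and $W_\tau$ have $1$-Lipschitz gradients, and on $B_r$ these are $u-P^h(u)$ and $u-P_\tau(u)$; see [3; 2.26, 12.15].

Apply (6.3) with $r+1$ in place of $r$, and put $d=W^h-W_\tau$. For $|u|\le r$, a unit vector $\omega$, and $s=\|h\|\le1$, we have
$$s\langle\nabla d(u),\omega\rangle\le d(u+s\omega)-d(u)+s^2\le C\|h\|^2.$$
Since $\nabla d=P_\tau-P^h$, this proves the second estimate in (a).

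*Step 4: proof of (b).* For $(\tau,\xi)\in D$ define
$$\psi(u)=\langle\xi,u\rangle-\tfrac12|u|^2+W_\tau(u)=\inf_{\xi'}\big\{V_\tau(\xi')+\tfrac12|\xi'|^2+\langle\xi-\xi',u\rangle\big\},$$
and define $\psi^h$ in the same way from $V^h$. By (F3) there are $\varrho>0$ and $C_1$, uniform over $D$, such that $V_\tau(\xi')+\frac12|\xi'|^2\le C_1$ whenever $|\xi'-\xi|\le\varrho$. Hence $\psi(u)\le C_1-\varrho|u|$. On the other hand, Lemma 6.1 gives $\psi(0)=W_\tau(0)\ge-C_2$, uniformly over $D$.

Take $r$ larger than all the times in $D$, with $\varrho r\ge C_1+C_2+1$. For small $\|h\|$, part (a) gives
$$|\psi^h-\psi|\le C\|h\|^2\le\tfrac13\quad\text{on }B_r.$$
Both functions therefore attain their maxima over $B_r$ at interior points. Their gradients are $\xi-P_\tau(u)$ and $\xi-P^h(u)$, so at the respective maximizers the defining infimum is attained at $\xi'=\xi$. The two maxima are thus $V_\tau(\xi)+\frac12|\xi|^2$ and $V^h(\xi)+\frac12|\xi|^2$. They differ by at most $C\|h\|^2$. $\square$

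## 7. Attainment of the Bounds

An arc of bounded speed can rotate with frequency $\omega$ on a circle of radius about $1/\omega$. The method accumulates a phase error of about $(\omega\|h\|)^{p+1}$, which becomes appreciable when $\omega$ is comparable to $1/\|h\|$. We use an extra state variable, constant along arcs, to select the frequency.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $j\ge1$ put
$$\zeta_j=2^{-j},\qquad\ell_j(\zeta)=3\zeta^2-3(\zeta-\zeta_j)^2,$$
so that $\ell_j$ is affine with slope $6\zeta_j$. For $z,v\in\mathbb C$ and $\zeta\in\mathbb R$, define
$$f(z,\zeta,v)=\sup_{j\ge1}\big\{|\zeta_j^2v-\mathrm iz|+\ell_j(\zeta)\big\}.\tag{7.1}$$
This function is finite, convex and globally Lipschitz. The data of the example are
$$L\big((z,\zeta),(v,v')\big)=\begin{cases}f(z,\zeta,v)&\text{if }|v|\le1\text{ and }v'=0,\\\infty&\text{otherwise,}\end{cases}\qquad g(z,\zeta)=f(z,\zeta,\mathrm i/4).\tag{7.2}$$
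The Lagrangian is Lipschitz in the state and has a fixed compact set of admissible velocities. So (A0)–(A3) hold, $H$ is globally Lipschitz, and $V$ is finite.

**Lemma 7.1** (selection of a frequency). *Let $\omega=4^j$. For $|v|\le1$,*
$$f(z,\zeta,v)\ge\frac{|v-\mathrm i\omega z|}\omega+\ell_j(\zeta),\qquad g(z,\zeta)\ge\Big|z-\frac1{4\omega}\Big|+\ell_j(\zeta),$$
*with equality in both when $\zeta=\zeta_j$.*

**Proof.** The right sides are the $j$th terms of the suprema. At $\zeta=\zeta_j$, the $l$th term in (7.1) exceeds the $j$th by at most
$$|\zeta_l^2-\zeta_j^2|-3(\zeta_l-\zeta_j)^2.$$
This is nonpositive, because $\zeta_l+\zeta_j\le3|\zeta_l-\zeta_j|$ for $l\ne j$. $\square$

**Proof of Theorem 2.3.** Fix a method. By (2.2) we can choose $\vartheta>0$, with $|c_*|\vartheta^{p+1}\le\frac13$, so that the following hold for $0<\varphi\le\vartheta$:
$$\big|\log R(\mathrm i\varphi)-\mathrm i\varphi-c_*(\mathrm i\varphi)^{p+1}\big|\le\tfrac12|c_*|\varphi^{p+1},\tag{7.3}$$
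$$\big|[(I-\mathrm i\varphi A)^{-1}\mathbf 1]_i\big|\le2,\qquad\big|[b^T(I-\mathrm i\varphi A)^{-1}]_i\big|\le2b_i.\tag{7.4}$$
Let $h$ have length $1$ and $\|h\|\le\delta:=\vartheta/4$. Choose $\omega=4^j$, $j\ge1$, with $\vartheta/4<\omega\|h\|\le\vartheta$. Put $\varphi_k=\omega h_k$, so that $\sum_k\varphi_k^{p+1}=(\omega\|h\|)^{p+1}$.

By (7.3), the product of the numbers $R(\mathrm i\varphi_k)$ over any set of steps has modulus at most $e^{1/2}<2$. The full product is $e^{\mathrm i\omega+\sigma}$, where
$$\tfrac12|c_*|(\vartheta/4)^{p+1}\le|\sigma|\le\tfrac12.$$
Define $\bar z=e^{\mathrm i\omega}/(4\omega)$ and $\hat z=e^{\mathrm i\omega+\sigma}/(4\omega)$. Since $|\sigma|/2\le|e^\sigma-1|\le1$, there is $c'>0$, depending only on the method, such that
$$c'/\omega\le|\bar z-\hat z|\le1/(4\omega).\tag{7.5}$$

*The exact problem.* Along any arc of finite cost, $\zeta$ is constant. Lemma 7.1 therefore gives
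$$V_1(z,\zeta)\ge2\ell_j(\zeta),\quad\text{with equality at }(\bar z,\zeta_j).\tag{7.6}$$
Equality is attained by the arc $(e^{\mathrm i\omega t}/(4\omega),\zeta_j)$, whose speed is $1/4$.

*The discrete problem.* Along any discrete arc of finite cost, $\zeta$ is again constant, at the stages as well as the nodes. Let $z_k$, $Z_{ki}$ and $v_{ki}$ denote the complex components of its nodes, stages and velocities. Put $q_{ki}=v_{ki}-\mathrm i\omega Z_{ki}$, and let $q_k$ be the column with these entries. Eliminating the stages gives
$$z_{k+1}=R(\mathrm i\varphi_k)z_k+h_kb^T(I-\mathrm i\varphi_kA)^{-1}q_k.$$
By (7.4) and the bound on products,
$$|z_N-\hat z|\le2\Big|z_0-\frac1{4\omega}\Big|+4\sum_\alpha m_\alpha|q_\alpha|.$$
With Lemma 7.1, this yields
$$V^h(z,\zeta)\ge\frac{|z-\hat z|}{4\omega}+2\ell_j(\zeta),\quad\text{with equality at }(\hat z,\zeta_j).\tag{7.7}$$
For the equality, take $\zeta=\zeta_j$, $z_0=1/(4\omega)$ and all $q_\alpha=0$. This arc is admissible, because (7.4) gives $|v_{ki}|=\omega|Z_{ki}|\le2\omega|z_k|\le1$.

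*Comparison.* The point $\xi=(\bar z,\zeta_j)$ belongs to $B_1$. From (7.5)–(7.7) and $1/\omega\ge\|h\|/\vartheta$,
$$V^h(\xi)-V(1,\xi)\ge\frac{c'}{4\omega^2}\ge\frac{c'}{4\vartheta^2}\|h\|^2.$$
Next take $u=(\bar z,13\zeta_j)\in B_7$. The slope of $2\ell_j$ is $12\zeta_j$. So (7.6) gives
$$(0,12\zeta_j)\in\partial V_1(\bar z,\zeta_j),$$
while (7.7) and the upper bound in (7.5) give
$$(\bar z-\hat z,12\zeta_j)\in\partial V^h(\hat z,\zeta_j).$$
It follows that $P_1(u)=(\bar z,\zeta_j)$ and $P^h(u)=(\hat z,\zeta_j)$. Therefore
$$|P^h(u)-P_1(u)|=|\bar z-\hat z|,\qquad W^h(u)-W_1(u)=\tfrac12|\bar z-\hat z|^2.$$
Since $|\bar z-\hat z|\ge(c'/\vartheta)\|h\|$, the remaining two inequalities follow. $\square$
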